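\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\floatstyle{ruled}
\newfloat{algo}{thpb}{lop}
\floatname{algo}{Algorithm}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\td}{\widetilde d}
\newcommand{\br}{\overline r}

\title{Near-Lossless Sparsification of Metric $k$-Median and $k$-Means\\ to $\tO(n)$ Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An instance of metric $k$-median on $n$ nodes has up to $\Theta(n^2)$ distances, and passing to a coreset still leaves about $nk$ of them. This paper shows that $n\cdot\mathrm{poly}(\eps^{-1}\log n)$ distances suffice, for every $k$ and without extra centers. A randomized algorithm selects that many distances and reweights the clients. With high probability, every $\alpha$-approximate solution of the sparse instance is a $(1+\eps)\alpha$-approximate solution of the original. The same holds for metric $k$-means. The selection takes $O(1)$ rounds on a clique or a complete bipartite network with messages of $\mathrm{poly}(\eps^{-1}\log n)$ bits, or two passes over an arbitrarily ordered stream of distances. These models therefore admit a $(1+\eps)$-approximation with unbounded local computation, and the best sequential ratio, up to $\eps$, with polynomial local computation. When every point is both a facility and a unit-weight client, one pass suffices, and a single collection of nearest-neighbor lists serves all $k$ at once. With separate facilities, one pass requires $\Omega(n^2)$ bits for any $k$-median ratio below $6/5$.
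\end{abstract}

\section{Introduction}

This paper asks how much of a metric must be seen in one place in order to cluster it almost optimally. The question comes from the work of Berns, Hegeman and Pemmaraju \cite{BHP} on facility location in a clique network. There each node knows its own distances to the others. The input has quadratic size, while a node can receive only a near-linear amount of information in a round. Their algorithm gets around this by extracting a coarse summary of the metric, a ruling set, and pays a large constant factor in the cost of the solution.

It is natural to suspect that a constant loss is inherent. Even a metric whose distances are all $1$ or $2$ can carry $\Omega(n^2)$ bits, so no near-linear summary preserves all distances accurately. Coresets for $k$-median and $k$-means lose only a factor $1+\eps$, but they reduce only the number of \emph{clients}, to roughly $k$. Each remaining client still has a distance to each of $n$ possible centers. This leaves roughly $nk$ distances, which is quadratic again when $k$ is large.

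We show that the loss is not inherent for $k$-median and $k$-means. Throughout, $\tO(\cdot)$ hides factors polynomial in $\eps^{-1}\log n$.

\paragraph{Main results.}
For every $k$, an instance of metric $k$-median or $k$-means can be replaced by a sparse instance on $\tO(n)$ of its distances, at a loss of $1+\eps$ and with the same budget $k$. The constructions are randomized and succeed with high probability.
\begin{itemize}
\item Suppose that every point is both a facility and a unit-weight client, so that facilities and clients coincide as in \cite{BHP}. Then the distances can be selected without interaction, given shared randomness, and without knowing $k$. They can also be selected in one streaming pass (Theorem~\ref{thm:points}).
\item With weighted clients and separate facilities, they can be selected in two passes (Theorem~\ref{thm:general}). One pass is not enough (Theorem~\ref{thm:lower}).
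\item In both cases the sparse instance reaches one node of a clique in $O(1)$ rounds with $\tO(1)$-bit messages. The general construction also runs on the complete bipartite network of facilities and clients.
\end{itemize}
The node that holds the sparse instance can run any sequential algorithm on it. Exhaustive search gives ratio $1+\eps$. The polynomial-time $k$-median algorithm of \cite{OpenAI} gives $1+2/e+\eps$, which is optimal for polynomial time unless $P=NP$.

Two restrictions should be stated at the outset. Our messages are polylogarithmically longer than those of \cite{BHP}, so with $O(\log n)$-bit messages the algorithms take $\tO(1)$ rounds. Also, our results cover a budget on the number of facilities, and hence uniform opening costs, but not non-uniform opening costs.

\subsection{Technical Overview of Contributions}

An instance has a set $F$ of facilities, a set $C$ of clients, and $n=|F\cup C|\ge2$ nodes in a metric space. Distinct nodes may be at distance zero. Client $j$ has a positive integer weight $\mu_j$. Only the distances $d(j,i)$ with $j\in C$ and $i\in F$ are given, and we extend $d$ to all pairs by shortest paths. Each input number fits in a \emph{word} of $O(\log n)$ bits. Fix an integer $z\ge1$ and let $1\le k\le|F|$. A \emph{solution} is a nonempty set $S\subseteq F$ with $|S|\le k$, and
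\[
\cost(S)=\sum_{j\in C}\mu_j\,d(j,S)^z .
\]
The minimum cost is $\OPT_k$. The cases $z=1$ and $z=2$ are $k$-median and $k$-means. A \emph{point instance} has $F=C$ and $\mu\equiv1$.

In a network, each given distance is known to its two endpoints, and each client knows its weight. The network is a clique or the complete bipartite graph between $F$ and $C$. In a stream, the weights are known and each given distance appears once per pass, in arbitrary order.

Let $H$ be a connected graph on the nodes whose edges are client--facility pairs with their true lengths, and let $d_H\ge d$ be its shortest-path metric. For weights $w_j\ge0$, put $\cost_{H,w}(S)=\sum_jw_jd_H(j,S)^z$. We call $(H,w)$ an \emph{$\eps$-sparsifier for $k$} if
\begin{itemize}
\item[(S1)] $\cost(S)\le(1+\eps)\,\cost_{H,w}(S)$ for every solution $S$, and
\item[(S2)] $\cost_{H,w}(S)\le(1+\eps)\,\OPT_k$ for some solution $S$.
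\end{itemize}
A sparsifier is again a metric instance. Any $\alpha$-approximate solution of it costs at most $(1+\eps)^2\alpha\,\OPT_k$ in the original. Our construction has three ingredients.

\begin{enumerate}
\item\textbf{Sampling at the price of a center.} From a crude spanner we compute a price $\lambda$ and a number $t$ such that $t+1$ is within an $\tO(1)$ factor of $\OPT_k/\lambda$. On the one hand, $t$ centers can be given up almost for free. On the other hand, every good solution agrees approximately with one fixed solution in all but $\tO(t+1)$ centers. The second fact lets us sample clients at a rate governed by $\lambda$ rather than by $k$. The first gives us $t$ spare centers, even when $t$ is far smaller than $k$.

\item\textbf{Nearest-neighbor lists of random length.} Each point reports about $2^g$ of its nearest neighbors with probability about $2^{-g}$. A point sampled with probability $p$ thus comes with about $1/p$ neighbors. If this list does not reach an optimal center, then either the listed points are expensive enough for a spare center to be placed among them, or one of them is so close to an optimal center that it can stand in for it.

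\item\textbf{An exchange argument for tight clusters.} With separate facilities, the difficult case is a tight cluster that the optimum serves from far away. There can be many candidates for this role, and they cannot all have long lists. We keep a pair only if it is among the cheapest ways to serve a cluster remotely, in competition with $t$ random facilities. Few pairs survive. If the optimum uses a discarded pair, it can serve a different cluster remotely instead.
\end{enumerate}

\subsection{Related Work}

Gehweiler, Lammersen and Sohler \cite{GLS} gave a constant-round constant-factor algorithm for uniform facility location on a clique. Berns, Hegeman and Pemmaraju \cite{BHP} handled non-uniform costs in expected $O(\log\log n)$ rounds. Their reduction, combined with the ruling sets of Cambus et al.\ \cite{CKPU}, now takes $O(1)$ rounds. Hegeman and Pemmaraju \cite{HP} treated the bipartite network. These algorithms use $O(\log n)$-bit messages and lose constant factors.

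For $k$-median and $k$-means, constant factors are known in the $k$-machine model \cite{BIPP} (for $k$-median), and in MapReduce and MPC \cite{EIM,CKP,CJJLW}. The latest of these results, by Czumaj et al.\ \cite{CJJLW}, takes constant rounds with strongly sublinear memory and concerns Euclidean inputs. Coresets with $\tO(k)$ clients exist in all finite metrics \cite{FL,CSS}. Parallel algorithms that nearly match sequential ratios through coresets, such as \cite{MPP}, assume that distances between stored points can be evaluated. In our setting those distances are exactly what has to be communicated. We know of no earlier $(1+\eps)$-accurate reduction to $\tO(n)$ distances for general metrics and all $k$.

The closest precedents are the $\tO(n)$-space algorithms for maximum coverage of Bateni, Esfandiari and Mirrokni \cite{BEM} and McGregor and Vu \cite{MV}. The idea of sampling elements and truncating their lists, justified by trading some optimal sets for random ones, is in \cite{BEM}. Lindgren, Wu and Dimakis \cite{LWD} sparsify a maximization form of facility location by nearest neighbors. In those problems one can discard $\eps k$ centers at a loss of an $\eps$ fraction. In $k$-median, discarding a single center can increase the cost without bound.

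We also borrow several standard tools. Our radii follow Mettu and Plaxton \cite{MP} and their client-side version in \cite{BHP}. The merging of centers follows Charikar et al.\ \cite{CGTS}. Matching well-separated centers of two solutions, and relating the unmatched ones to removable centers, appears in Fichtenberger et al.\ \cite{FLNS}. The sampling analysis builds on the coreset literature \cite{Chen,FL,CSS}, and the spanner is a variant of Thorup and Zwick's \cite{TZ}. Lemma~\ref{lem:size} uses the backward analysis of random sampling \cite{GW}.

\section{Reduction to a Weighted Sample}\label{sec:sample}

Constants in $O(\cdot)$ and exponents in $\tO(\cdot)$ may depend on $z$. ``With high probability'' (w.h.p.) means with probability $1-n^{-c'}$ for any desired constant $c'$, and $c$ denotes a sufficiently large constant. We assume that $\eps$ is smaller than a suitable constant, prove (S1) and (S2) with $O(\eps)$ in place of $\eps$, and rescale. Ties are broken by identifiers. We repeatedly use, for $x,y\ge0$,
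\[
(x+y)^z\le2^z(x^z+y^z),\qquad |x^z-y^z|\le z|x-y|\max\{x,y\}^{z-1}.
\]

\subsection{Algorithm}

Local search gives a polynomial-time $c_z$-approximation for our objective, for a constant $c_z$ \cite{Arya,GT}. (Weights can be replaced by copies, and centers outside $F$ can be moved to their nearest facilities at a constant loss.) Define
\[
\sigma=8\lceil\log_2n\rceil+5,\quad \beta=2^{z+1}c_z\sigma^z,\quad \delta=\frac{\eps}{\beta},\quad
\kappa=\frac{2\cdot3^{z+1}\beta^2}{\eps},\quad \tau=\frac{\delta^{2z+1}}{\sigma^z},\quad L=\frac{c\ln n}{\tau^2}.
\]
None of these depends on $k$ or on the metric, and $\sigma,\beta,1/\delta,\kappa,L$ are all $\tO(1)$. A \emph{level} is a random integer $\ell\in\{0,\dots,\lceil\log_2n\rceil\}$ with $\Pr[\ell\ge g]=2^{-g}$ for each $g$ in this range. To \emph{report} a pair is to send it, with its distance, to a designated \emph{leader}.

Algorithm~\ref{alg:sample} is common to both of our constructions. We call its set $A$ the \emph{anchor}.

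\begin{algo}
\textbf{Input:} An instance, $k$ and $\eps$\\
\textbf{Output:} A graph $H_0$, an anchor $A$, a number $t$, and weights $w$
\begin{enumerate}
\item Each facility draws a public level. Let $F_g$ consist of the facilities of level at least $g$. For every $g$, each client reports its $\lceil8c\ln n\rceil$ nearest facilities in $F_g$. Each facility reports its nearest client. These pairs form $H_0$. Put $\td=d_{H_0}$. The leader performs the remaining steps.
\item For $0\le h<k$, compute a $c_z$-approximate solution $P_h$ with exactly $k-h$ facilities in the metric $\td$. Let $V_h$ be its cost in that metric. If $V_0=0$, stop and return $(H_0,\mu)$.
\item Put $\lambda=\min_hV_h/(\beta(h+1))$ and $Y=2^{z+1}V_0$. Let $t$ be the largest power of two in $[1,\,2Y/(\kappa\lambda)]$, or $0$ if there is none.
\item Assign each client to its $\td$-nearest center in $P_0$, and let $m_a^0$ be the weight assigned to $a$. Scan $P_0$ by nonincreasing $m_a^0$. If some $b$ already in $A$ has $m_a^0\,\td(a,b)^z\le\lambda$, move the clients of $a$ to $b$. Otherwise add $a$ to $A$.
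\item Let $a(j)\in A$ be the center of client $j$, let $C_a$ be the clients of $a$, and put
\[
m_a=\mu(C_a),\quad r_a=(\lambda/m_a)^{1/z},\quad e_j=\td(j,a(j)),\quad \br_j=\max\{r_{a(j)},e_j\}.
\]
\item Round $L\mu_j\br_j^{\,z}/\lambda$ up to an integer power of two, and let $p_j$ be the minimum of this and $1$. Sample each client $j$ independently with probability $p_j$. Put $w_j=\mu_j/p_j$ if $j$ is sampled, and $w_j=0$ otherwise.
\end{enumerate}
\caption{\textsc{AnchorAndSample}}\label{alg:sample}
\end{algo}

\subsection{Running Time Analysis}

The leader's computation takes polynomial time. The weights $w_j$ are polynomially bounded integers, since $p_j\ge\min\{1,\mu_j/m_{a(j)}\}$. The graph $H_0$ has $O(n\log^2n)$ edges. Reports are delivered by the load-balancing scheme of \cite{BHP}.

\begin{lemma}\label{lem:gather}
On either network, $m$ reported pairs and $O(1)$ further words per node can be delivered to the leader in $O(1)$ rounds with messages of $O(1+m/n)$ words. The leader can also send $O(1)$ words to each node in $O(1)$ rounds.
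\end{lemma}
\begin{proof}
Call the larger of $F$ and $C$ the large side. It has at least $n/2$ nodes. Choose the leader on the other side, the small side. A clique node in $F\cap C$ plays both roles.

Each reported pair is announced along its own link, so that its small-side endpoint holds it. The small-side nodes send their item counts to one large-side node, which returns prefix sums. This numbers the items consecutively. The items are then dealt cyclically to the large-side nodes, which forward them to the leader together with their own words. In the other direction, the leader reaches the small side through distinct large-side relays.
\end{proof}

\subsection{Cost Approximation Analysis}

\subsubsection{The spanner and the anchor}

\begin{lemma}\label{lem:spanner}
W.h.p., $d\le\td\le\sigma d$.
\end{lemma}
\begin{proof}
It suffices to consider a client $x$ and a facility $y$. Let $D=d(x,y)$ and let $x'$ be the client reported by $y$, so that $d(x,x')\le2D$. Let $N_s$ be the number of facilities within distance $(1+4s)D$ of $x$. Since $1\le N_0$ and $N_s\le n$, some $s\le\log_2n$ has $N_{s+1}\le2N_s$.

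Take $g=\max\{0,\lfloor\log_2(N_s/(c\ln n))\rfloor\}$. By Chernoff bounds, w.h.p.\ $F_g$ has a facility $i$ in the smaller of these two balls and at most $8c\ln n$ facilities in the larger. Every facility that is at least as close to $x$ as $i$ is, or at least as close to $x'$ as $i$ is, lies in the larger ball. Hence both $x$ and $x'$ report $i$. The path $x,i,x',y$ has length at most $(8s+5)D$. A union bound over $x,y$ completes the proof.
\end{proof}

We condition on this event and write $Z=\OPT_k$. If $V_0=0$, then $Z=0$ and $(H_0,\mu)$ is a sparsifier. Assume from now on that $V_0>0$, and hence $Z>0$.

\begin{lemma}\label{lem:anchor}
The following hold.
\begin{itemize}
\item[(a)] $\sum_j\mu_je_j^z\le Y$, \ $Z\le Y\le\beta Z$, \ and \ $(k-|A|+1)\lambda\le Y$.
\item[(b)] $\td(a,b)>r_a$ for all distinct $a,b\in A$.
\item[(c)] $Y/\lambda\le\kappa(t+1)$, \ $t<k$, \ and \ $\OPT_{k-t}\le(1+\eps)Z$.
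\end{itemize}
\end{lemma}
\begin{proof}
We have $\OPT_{k-h}\le V_h\le c_z\sigma^z\OPT_{k-h}$. This gives $Z\le Y\le\beta Z$ and, by the choice of $\lambda$,
\[
\OPT_{k-h}\ge2^{z+1}\lambda(h+1)\qquad(0\le h<k).
\]
Let $h=k-|A|$. A client moves at most once in Step 4, so
\[
2^{z+1}\lambda(h+1)\le\OPT_{k-h}\le\sum_j\mu_je_j^z\le2^z(V_0+h\lambda).
\]
Thus $(h+2)\lambda\le V_0$, and (a) follows. Centers with $m_a^0=0$ are never added to $A$, so $r_a$ is well defined. Distinct $a,b\in A$ satisfy $\min\{m_a^0,m_b^0\}\,\td(a,b)^z>\lambda$, and $m_a\ge m_a^0$. This proves (b).

The first claim of (c) follows from the definition of $t$. Now let $h$ attain the minimum in Step 3, so that $Z\le\OPT_{k-h}\le\beta\lambda(h+1)$. Then
\[
t\le\frac{2Y}{\kappa\lambda}\le\frac{\eps Z}{3^{z+1}\beta\lambda}<h+1,
\]
so $t\le h<k$. If $t=0$ we are done. Otherwise, let $O$ and $P$ be optimal solutions with exactly $k$ and $k-h$ facilities. For each member of $P$, mark its nearest facility in $O$. At least $h$ facilities of $O$ are unmarked. Each client $j$ has a marked facility within distance $2d(j,P)+d(j,O)$. By Minkowski's inequality, sending all clients to marked facilities costs at most $3^z\OPT_{k-h}$. Close the $t$ unmarked facilities whose clients contribute least to this sum, and reroute those clients. The cost grows by at most
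\[
(t/h)\,3^z\beta\lambda(h+1)\le2\cdot3^zt\beta\lambda\le\eps Z.\qedhere
\]
\end{proof}

For $a\in A$, put
\[
\rho_a=\frac{r_a}{4\sigma},\qquad B_a=\{x:d(a,x)\le2\rho_a\}.
\]
By (b), $d(a,b)>4\max\{\rho_a,\rho_b\}$ for distinct $a,b\in A$. In particular, the balls $B_a$ are pairwise disjoint. Note that $m_a\rho_a^z=\lambda/(4\sigma)^z$ is the same for all $a$. Also, $d(a(j),S)\le e_j+d(j,S)$ gives, for every solution $S$,
\begin{equation}\label{eq:centers}
\sum_{a\in A}m_a\,d(a,S)^z\le2^z(\cost(S)+Y).
\end{equation}

\subsubsection{The sample}

Let $\xi_j=w_j-\mu_j$. These variables are independent and have mean zero.

\begin{lemma}\label{lem:conc}
W.h.p., all of the following hold.
\begin{itemize}
\item[(i)] $|w(C_a)-m_a|\le\delta m_a$ for every $a\in A$.
\item[(ii)] $\sum_jw_je_j^z\le2Y$.
\item[(iii)] For every $a\in A$ and $s\in F$, with $D=d(a,s)$,
\[
\Big|\sum_{j\in C_a:\ \delta e_j\le D}\xi_j\big(d(j,s)^z-d(j,a)^z\big)\Big|=O(\delta)\,m_aD^z.
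\]
\item[(iv)] For every nonempty $T\subseteq F$, with $\Delta_j=d(a(j),T)$,
\[
\Big|\sum_{j:\ e_j>\delta\Delta_j}\xi_j\big(d(j,T)^z-\Delta_j^z\big)\Big|\le\tau(2/\delta)^z\big(Y+(|T\triangle A|+1)\lambda\big).
\]
\end{itemize}
\end{lemma}
\begin{proof}
Fix numbers $x_j$ with $|x_j|\le\br_j^{\,z}$. Either $\xi_j=0$ surely, or $p_j\ge L\mu_j\br_j^{\,z}/\lambda$. Hence $|\xi_jx_j|\le\lambda/L$ and $\mathbf E(\xi_jx_j)^2\le(\lambda/L)\mu_j|x_j|$. Put $\theta=\tau L/\lambda$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
\[
\mathbf E\exp\Big(\pm\theta\sum_j\xi_jx_j\Big)\le\exp\Big(\theta\tau\sum_j\mu_j|x_j|\Big).
\]
By Markov's inequality, for every $q\ge1$,
\begin{equation}\label{eq:tail}
\Pr\Big[\Big|\sum_j\xi_jx_j\Big|>\tau\Big(\sum_j\mu_j|x_j|+q\lambda\Big)\Big]\le2e^{-\tau^2Lq}=2n^{-cq}.
\end{equation}

For (i), take $q=1$ and $x_j=r_a^z$ on $C_a$, with $x_j=0$ elsewhere. For (ii), take $q=1$ and $x_j=e_j^z$, and use $\lambda\le Y$.

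In (iii) we may assume $D>0$. Both distances in each term are at most $2D/\delta$. Let $x_j$ be the difference of their powers, multiplied by $(\delta r_a/2D)^z$. Then $|x_j|\le r_a^z$, and \eqref{eq:tail} with $q=1$ gives the bound $2\tau(2/\delta)^zm_aD^z$.

In (iv), both distances in each term are at most $2e_j/\delta$. Multiply the differences by $(\delta/2)^z$ and take $q=|T\triangle A|+1$. At most $n^{q-1}$ sets $T$ have a given $q$, so a union bound covers all $T$.
\end{proof}

We condition on these events too. Write $\cost_w(S)=\sum_jw_jd(j,S)^z$.

\begin{lemma}\label{lem:coreset}
Every solution $S$ satisfies $|\cost_w(S)-\cost(S)|=O(\eps)\,\cost(S)$. Consequently, (S1) holds for $(H,w)$ for every $H\supseteq H_0$.
\end{lemma}
\begin{proof}
Let $U=\cost(S)+Y$ and $D_a=d(a,S)$. Since $\delta Y\le\eps Z\le\eps\,\cost(S)$, it suffices to prove that $|\sum_j\xi_jd(j,S)^z|=O(\delta U)$. By \eqref{eq:centers}, (i) and (ii),
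\begin{equation}\label{eq:mass}
\sum_j|\xi_j|\,(e_j+D_{a(j)})^z=O(U).
\end{equation}

\emph{Moving $S$ onto the anchor.} Call $a\in A$ \emph{matched} if $B_a$ contains exactly one facility $s_a$ of $S$ and $D_a\le\delta\rho_a/2$. Obtain $T$ from $S$ by replacing $s_a$ with $a$ for every matched $a$.

Let $u$ be the number of centers with $D_a>\delta\rho_a/2$. By \eqref{eq:centers}, $u=O((\sigma/\delta)^zU/\lambda)$. Let $v$ be the number of remaining unmatched centers. Each of these has two facilities of $S$ in its ball. The balls are disjoint, so $|A|-u+v\le k$, and hence $v\le u+Y/\lambda$. Moreover, $|A\setminus T|\le u+v$ and $|T\setminus A|\le k-|A|+u+v$. Therefore
\begin{equation}\label{eq:diff}
|T\triangle A|+1=O\big((\sigma/\delta)^zU/\lambda\big).
\end{equation}

\emph{Comparing $S$ with $T$.} Call $j$ \emph{inner} if $a=a(j)$ is matched and $\delta e_j\le D_a$. Then $e_j\le\rho_a/2$, so the nearest facility of $j$ is $s_a$ in $S$ and $a$ in $T$. By (iii) and \eqref{eq:centers}, the inner clients contribute $O(\delta U)$ in absolute value to
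\[
\sum_j\xi_j\big(d(j,S)^z-d(j,T)^z\big).
\]

For any other client $j$ and any matched $b$, we have $d(b,s_b)\le\delta(e_j+d(j,b))$. For $b=a(j)$ this holds because $j$ is not inner. For $b\ne a(j)$ it holds because $\rho_b\le d(a(j),b)\le e_j+d(j,b)$. Taking minima over facilities, $e_j+d(j,S)$ lies within a factor $1\pm\delta$ of $e_j+d(j,T)$. As $d(j,S)\le e_j+D_{a(j)}$, it follows that
\[
|d(j,S)^z-d(j,T)^z|=O(\delta)(e_j+D_{a(j)})^z.
\]
By \eqref{eq:mass}, these clients also contribute $O(\delta U)$.

\emph{The error for $T$.} We have $d(a,T)\le2D_a$ for every $a\in A$. This is clear if $a$ is matched or if its nearest facility in $S$ belongs to $T$. Otherwise that facility is $s_b$ for some $b\ne a$, and $d(a,b)\le D_a+\delta d(a,b)$. With $\Delta_j=d(a(j),T)$, write
\[
\sum_j\xi_jd(j,T)^z=\sum_ad(a,T)^z\big(w(C_a)-m_a\big)+\sum_j\xi_j\big(d(j,T)^z-\Delta_j^z\big).
\]
The first sum is $O(\delta U)$ in absolute value, by (i) and \eqref{eq:centers}. In the second sum, a term with $e_j\le\delta\Delta_j$ has absolute value $O(\delta)|\xi_j|\Delta_j^z$, and these terms total $O(\delta U)$ by \eqref{eq:mass}. By (iv) and \eqref{eq:diff}, the sum of the other terms has absolute value $O(\tau\sigma^z\delta^{-2z}U)=O(\delta U)$.

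Finally, (S1) follows because $d_H\ge d$.
\end{proof}

It remains to add $\tO(n)$ edges to $H_0$ so that (S2) holds. In the next two sections, $O$ denotes an optimal solution with at most $k-t$ facilities. By Lemma~\ref{lem:anchor}, $\cost(O)\le(1+\eps)Z\le2Y$.

\section{Sparsifying a Point Instance without Interaction}

\subsection{Algorithm}

Let $F=C$ and $\mu\equiv1$. Define
\[
\Lambda=12\cdot2^z\kappa\ln n,\qquad \zeta=\frac{\delta}{2\sigma^2},\qquad M=\frac{2\Lambda}{\zeta^z},\qquad K=\lceil2LM\rceil=\tO(1).
\]
In Algorithm~\ref{alg:lists}, a point counts as one of its own neighbors. The sampling step is valid because $p_j\ge1/n$ is a power of two and the private levels are independent of $H_0$.

\begin{algo}
\textbf{Input:} A point instance and $\eps$\\
\textbf{Output:} One graph $H$, and weights $w$ for each $k$
\begin{enumerate}
\item The points make the reports of Step 1 of Algorithm~\ref{alg:sample}.
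\item At the same time, each point $j$ draws a private level $\ell_j$. It reports $\ell_j$ and its $\min\{n,K2^{\ell_j}\}$ nearest neighbors. All reported pairs form $H$.
\item For any desired $k$, the leader runs Steps 2--6 of Algorithm~\ref{alg:sample}. It declares $j$ sampled exactly when $2^{\ell_j}\ge1/p_j$.
\end{enumerate}
\caption{\textsc{RandomLengthLists}}\label{alg:lists}
\end{algo}

\subsection{Analysis}

\begin{lemma}\label{lem:lists}
There is a set $R$ of at most $t$ points such that every sampled $j$ satisfies
\[
d_H(j,O\cup R)\le d(j,O)+\delta g_j,\qquad\text{where }g_j=d(j,O)+e_j.
\]
\end{lemma}
\begin{proof}
Let $\Gamma_j$ consist of the $\min\{n,K/p_j\}$ nearest neighbors of $j$. A sampled $j$ reports all of $\Gamma_j$. Since $p_j\le2L\br_j^{\,z}/\lambda$, either $\Gamma_j$ contains every point or
\begin{equation}\label{eq:length}
|\Gamma_j|\ge M\lambda/\br_j^{\,z}.
\end{equation}

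Call $\Gamma_j$ \emph{heavy} if $\sum_{i\in\Gamma_j}g_i^z>\Lambda\lambda$. By Lemma~\ref{lem:anchor},
\[
\sum_ig_i^z\le3\cdot2^zY\le\frac{\Lambda\lambda(t+1)}{4\ln n}.
\]
If $t=0$, no list is heavy. If $t\ge1$ and some list is heavy, draw $t$ points independently with probabilities proportional to $g_i^z$. They miss a given heavy list with probability at most $\exp(-4t\ln n/(t+1))\le n^{-2}$. In all cases, some set $R$ of at most $t$ points meets every heavy list.

Let $j$ be sampled. If $\Gamma_j$ meets $O\cup R$, then $H$ joins $j$ to its nearest point of $O\cup R$, and we are done. Otherwise $\Gamma_j$ is not heavy, \eqref{eq:length} holds, and every $i\in\Gamma_j$ has $d(j,i)\le d(j,O)$. More than half of the points $i\in\Gamma_j$ satisfy
\[
g_i^z\le2\Lambda\lambda/|\Gamma_j|\le(\zeta\br_j)^z.
\]
Call these points \emph{cheap}.

We claim that $\br_j\le2\sigma g_j$. Suppose not, and put $a=a(j)$. Since $e_j\le g_j$, we must have $\br_j=r_a$. Then \eqref{eq:length} gives $|\Gamma_j|\ge2m_a=2|C_a|$, so some cheap $i$ lies outside $C_a$. By Lemma~\ref{lem:anchor}(b),
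\[
\frac{r_a}{\sigma}<d(a,a(i))\le e_j+d(j,i)+e_i\le g_j+g_i\le\frac{r_a}{2\sigma}+\zeta r_a\le\frac{r_a}{\sigma},
\]
a contradiction.

Now go from $j$ directly to any cheap $i$, and then through $H_0$ to $O$. This path has length at most $d(j,O)+\sigma\zeta\br_j\le d(j,O)+\delta g_j$.
\end{proof}

\begin{theorem}\label{thm:points}
Fix an integer $z\ge1$. On a point instance, Algorithm~\ref{alg:lists} w.h.p.\ reports $\tO(n)$ distances, from which the leader computes in polynomial time an $\eps$-sparsifier for every $k$ simultaneously. The reports can be
\begin{itemize}
\item produced without interaction from shared randomness, with $\tO(1)$ expected words per point;
\item computed in one pass with $\tO(n)$ space; or
\item delivered in $O(1)$ rounds on a clique with $\tO(1)$-bit messages.
\end{itemize}
\end{theorem}
\begin{proof}
Fix $k$. Lemma~\ref{lem:coreset} gives (S1). The set $O\cup R$ of Lemma~\ref{lem:lists} has at most $k$ points. By Lemmas~\ref{lem:conc}(ii) and~\ref{lem:coreset},
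\[
\cost_{H,w}(O\cup R)\le\cost_w(O)+O(\delta)\sum_jw_jg_j^z\le(1+O(\eps))Z+O(\delta Y)=(1+O(\eps))Z.
\]
This is (S2). A union bound covers all $k$.

We have $\mathbf E\,2^{\ell_j}=O(\log n)$. W.h.p., $O(n2^{-g}+\log n)$ points have level at least $g$, for every $g$. So Step 2 reports $O(Kn\log n)$ pairs.

A point's report depends only on its own distances, its private level and the public levels. In a stream, all levels are drawn in advance, and each list is maintained as a heap of known capacity. On a clique, the public levels are broadcast in one round and Lemma~\ref{lem:gather} applies.
\end{proof}

\section{Weighted Clients and Separate Facilities}

\subsection{Algorithm}

For a general instance we run Algorithm~\ref{alg:sample} first and then select more edges. For $a\in A$, let
\[
G_a=\{j\in C_a:\ w_j>0,\ e_j\le\delta\rho_a\},\qquad W_a=w(G_a).
\]
Call $a$ \emph{tight} if $W_a\ge m_a/2$, and in that case fix a representative $j_a\in G_a$. Lemma~\ref{lem:conc}(i) gives $W_a\le2m_a$. A sampled client is \emph{loose} if it does not belong to $G_a$ for any tight $a$. Let $N$ be the number of loose clients, and put
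\[
\Phi=\lceil3(8\sigma)^z\kappa(t+1)\rceil,\qquad Q=t+N+3\Phi+1.
\]

An \emph{offer} is a pair $(a,i)$ with $a$ tight and $i\in F$. Its \emph{price} is $W_ad(j_a,i)^z$. Order all offers by price, breaking ties by identifiers. For nonempty $X\subseteq F$, take for each tight $a$ its least offer $(a,i)$ with $i\in X$. Let $\Top(X)$ consist of the $Q$ least of these offers, or of all of them if there are fewer than $Q$.

\begin{algo}
\textbf{Input:} An instance, $k$ and $\eps$\\
\textbf{Output:} A pair $(H,w)$
\begin{enumerate}
\item Run Algorithm~\ref{alg:sample}. Independently order $F$ at random, and let $R$ be its first $t$ facilities.
\item Each loose client reports its $\min\{|F|,\lceil cn\ln n/(t+1)\rceil\}$ nearest facilities.
\item Each facility $i$ reports its distances to $G_a$, where $a$ is the $\td$-nearest member of $A$ to $i$.
\item Each facility $i$ reports the pair $(j_a,i)$ for every offer $(a,i)\in\Top(R\cup\{i\})$.
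\item Let $H$ consist of $H_0$ and all these pairs.
\end{enumerate}
\caption{\textsc{CompetingOffers}}\label{alg:offers}
\end{algo}

We record three consequences of these rules.
\begin{itemize}
\item[(R1)] W.h.p., each list in Step 2 equals $F$ or meets $R$. For $t=0$ the lists equal $F$. For $t\ge1$, a shorter list is missed with probability at most $n^{-c/2}$.
\item[(R2)] Every facility $i\in B_a$ is joined to all of $G_a$. Indeed, $\td(i,a)\le r_a/2$, so by Lemma~\ref{lem:anchor}(b) its $\td$-nearest member of $A$ is $a$.
\item[(R3)] For every $i\in F$, \emph{every} offer in $\Top(R\cup\{i\})$ is reported. An offer $(a,i')$ in this set with $i'\in R$ also belongs to $\Top(R)$, because removing $i$ only makes the competing offers larger. It is therefore reported by $i'$.
\end{itemize}

\subsection{Size Analysis}

\begin{lemma}\label{lem:size}
We have $N,Q=\tO(t+1)$. Steps 2 and 3 report $\tO(n)$ pairs. Step 4 reports at most $n+nQ/(t+1)=\tO(n)$ pairs in expectation over $R$.
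\end{lemma}
\begin{proof}
Every sampled client has $w_j\ge\lambda/(2L\br_j^{\,z})$. For $j\in G_a$ we have $\br_j=r_a$, so $w_j\ge m_a/(2L)$. Hence $|G_a|\le4L$, which bounds Step 3.

A sampled client $j\notin G_{a(j)}$ has $e_j\ge(\delta/4\sigma)\br_j$, so $w_je_j^z\ge(\delta/4\sigma)^z\lambda/(2L)$. By Lemma~\ref{lem:conc}(ii), there are $\tO(Y/\lambda)=\tO(t+1)$ such clients. By Lemma~\ref{lem:conc}(i), every center that is not tight has at least one of them in its cluster. Such a center contributes at most $4L$ further loose clients. Thus $N=\tO(t+1)$, which bounds $Q$ and Step 2.

In Step 4, the facilities of $R$ together report at most one pair for each tight center. Now choose $i$ uniformly from $F\setminus R$, which is nonempty since $t<k$. Given $X=R\cup\{i\}$, the facility $i$ is uniform in $X$. As $|\Top(X)|\le Q$, it reports at most $Q/(t+1)$ pairs in expectation. Multiply by $|F\setminus R|\le n$.
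\end{proof}

\subsection{Cost Approximation Analysis}

\begin{lemma}\label{lem:exchange}
If (R1) holds, then some solution $S'$ has $\cost_{H,w}(S')\le(1+O(\eps))Z$.
\end{lemma}
\begin{proof}
Let $S=O\cup R$, which is a solution of cost at most $(1+\eps)Z$. Call a tight center $a$ \emph{near} if $d(a,S)\le\rho_a$, and \emph{far} otherwise. By \eqref{eq:centers} and Lemma~\ref{lem:anchor}(c), at most $\Phi$ centers are far.

For near $b$, let $s_b\in B_b$ be its nearest facility in $S$. These facilities are distinct. For far $a$, let $(a,i_a)$ be its least offer from $S$, and let $\pi_a=W_ad(j_a,S)^z$ be the price of that offer. Let $P\subseteq S$ consist of $R$, the facilities $i_a$ of all far centers, and the nearest facility in $S$ of each loose client. Then $|P|\le t+\Phi+N$.

\emph{The exchanges.} Call a far center $a$ \emph{blocked} if $(a,i_a)\notin\Top(R\cup\{i_a\})$. Since $(a,i_a)$ is also the least offer for $a$ from $R\cup\{i_a\}$, this set then contains $Q$ offers with distinct centers, each of price at most $\pi_a$.

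Process the blocked centers in turn. For each blocked $a$, choose one of these offers $(b,i)$ such that $b$ is near, $s_b\notin P$, and $b$ has not been chosen before. At most $\Phi+|P|+\Phi<Q$ centers are excluded, so a choice exists. Close $s_b$ and open $a$. Let $S'$ be the resulting solution. It contains $P$, and in particular it contains each chosen $i\in R\cup\{i_a\}$.

\emph{Clients that keep their facility.} The nearest facility in $S$ of a loose client belongs to $P$. By (R1), the client is joined to it in $H$.

Next let $b$ be near and not chosen, and let $j\in G_b$. The nearest facility of $j$ in $S$ lies within distance $(1+2\delta)\rho_b$ of $b$, and thus in $B_b$. It has not been closed, because every closed facility lies in another ball. By (R2) it is joined to $j$. So all of these clients have $d_H(j,S')\le d(j,S)$.

\emph{Far centers and their partners.} For every tight $b$, the clients of $G_b$ are within $\td$-distance $2\delta\rho_b$ of $j_b$. Let $a$ be far. Then $d(j_a,S)\ge\rho_a/2$, so
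\begin{equation}\label{eq:far}
\sum_{j\in G_a}w_jd(j,S)^z\ge(1-O(\delta))\,\pi_a .
\end{equation}
Moreover, every tight $b$, including $a$ itself, satisfies
\begin{equation}\label{eq:small}
W_b\rho_b^z\le2m_b\rho_b^z=2m_a\rho_a^z\le4W_a\rho_a^z\le2^{z+2}\pi_a .
\end{equation}
Suppose that $(b,i)$ is a reported offer of price at most $\pi_a$, with $i\in S'$. Routing $G_b$ through $j_b$ to $i$ costs at most
\begin{equation}\label{eq:route}
W_b\big(2\delta\rho_b+d(j_b,i)\big)^z\le(1+O(\delta))\,\pi_a,
\end{equation}
by \eqref{eq:small}.

If $a$ is not blocked, apply \eqref{eq:route} to $(a,i_a)$. If $a$ is blocked, apply it to the chosen offer $(b,i)$, which is reported by (R3). In this case $G_a$ is served by $a$ itself, through $H_0$, at cost at most $W_a(\delta\rho_a)^z=O(\delta)\pi_a$. Either way, $G_a$ and its partner group, if there is one, together pay at most $(1+O(\delta))\pi_a$.

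We have accounted for every sampled client once. By \eqref{eq:far}, $\cost_{H,w}(S')\le(1+O(\delta))\cost_w(S)$. Lemma~\ref{lem:coreset} completes the proof.
\end{proof}

\begin{theorem}\label{thm:general}
Fix an integer $z\ge1$. For any instance and any $k$, an $\eps$-sparsifier with $\tO(n)$ edges can be computed w.h.p., using polynomial local computation,
\begin{itemize}
\item at one node of a clique or of the complete bipartite network, in $O(1)$ rounds with $\tO(1)$-bit messages; or
\item in two passes with $\tO(n)$ space.
\end{itemize}
\end{theorem}
\begin{proof}
Run Step 4 of Algorithm~\ref{alg:offers} for $O(\log n)$ independent orders of $F$. Keep one run whose number of pairs is at most twice the bound in Lemma~\ref{lem:size}. W.h.p.\ such a run exists, and (R1) holds for all runs. Lemmas~\ref{lem:coreset}, \ref{lem:size} and~\ref{lem:exchange} give the guarantees.

On a network, the orders are given by random keys, which the facilities send to all clients along with their public levels. The leader gathers $H_0$ and $\mu$ and performs its part of Algorithm~\ref{alg:sample}. It tells each node its role, together with $t$ and $Q$. Each client in $G_a$ sends $a$ to all facilities. For each run, each representative $j_a$ also sends them $W_a$ and its least offer from $R$, if $t>0$. Every node can now compute its reports. The leader collects the counts, selects a run, and gathers the pairs by Lemma~\ref{lem:gather}.

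In a stream, the first pass builds $H_0$. For each client, each order and each $g$, it also records the nearest facility among the first $2^g$. Since $t$ is zero or a power of two, all least offers from $R$ are known after this pass. The second pass handles Steps 2 and 3 directly.

For Step 4, maintain for each $i$ the set $\Top(R\cup\{i\})$ with respect to the offers of $i$ seen so far, storing explicitly only the offers that involve $i$. A discarded offer never returns. A new offer that enters the set displaces at most one other, so the number stored never decreases. We can therefore abandon a run as soon as it exceeds its bound.
\end{proof}

The leader can solve the sparse instance and notify the chosen facilities, which announce themselves to the clients. For $k$-median with specified facilities and every fixed $\eps>0$, there are polynomial-time algorithms with ratio $2+\eps$ \cite{CGLSS} and, in a recent preprint, $1+2/e+\eps$ \cite[Theorem 1]{OpenAI}.

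\begin{corollary}
With the rounds, passes and message sizes of Theorems~\ref{thm:points} and~\ref{thm:general}, metric $k$-median and $k$-means can w.h.p.\ be approximated within $1+\eps$ using unbounded local computation. With polynomial local computation they can be approximated within $(1+\eps)\alpha$, where $\alpha$ is the ratio of any polynomial-time algorithm for the problem with specified facilities. In particular, \cite{OpenAI} gives $1+2/e+\eps$ for $k$-median and fixed $\eps$.
\end{corollary}

\subsection{The Second Pass Is Necessary}

\begin{theorem}\label{thm:lower}
For $k$-median with separate facilities and unit-weight clients, every one-pass algorithm that achieves a ratio below $6/5$ with probability at least $2/3$ uses $\Omega(n^2)$ bits in the worst case.
\end{theorem}
\begin{proof}
In the index problem, Alice has an $m\times m$ binary matrix and Bob has a position $(a,b)$. For Bob to learn that entry with probability $2/3$, Alice's single message must have $\Omega(m^2)$ bits \cite{KNR}.

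Take clients $x_1,\dots,x_m,x^*$, facilities $y_1,\dots,y_m,y^*$, and $m-1$ further facilities. Let $k=m$. Alice streams $d(x_p,y_q)=1$ if entry $(p,q)$ is one, and $d(x_p,y_q)=2$ otherwise. She passes the memory state to Bob, who streams the remaining distances. He places one further facility at distance zero from each $x_p$ with $p\ne a$, and sets
\[
d(x^*,y_b)=d(x^*,y^*)=1,\qquad d(x_a,y^*)=3/2.
\]
All his other distances are $2$. These values extend to a metric in which distinct locations are at distances in $[1,2]$.

The clients $x_a$ and $x^*$ each pay at least $1$. A solution of cost below $3$ must therefore open all $m-1$ further facilities, and it has room for only one more. Choosing $y^*$ gives cost $5/2$. Choosing $y_b$ gives cost $2$ if entry $(a,b)$ is one, and cost $3$ otherwise. Every other choice costs at least $3$. So a solution with ratio below $6/5$ contains $y_b$ exactly when the entry is one. Finally, $n=3m+1$.
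\end{proof}

\section{Concluding Remarks}

Theorem~\ref{thm:points} also applies to facility location on a point instance with a common opening cost $f$. The leader minimizes $fk+\cost_{H,w}(S)$ over all $k$ and all $S$ with $|S|\le k$, using the weights for that $k$. By (S1) and (S2), the result is a $(1+\eps)^2$-approximation. The problem of \cite{GLS} can thus be solved almost exactly from one report per point, given unbounded computation at the leader.

Our analysis relies on a single price $\lambda$ for all centers, and it does not extend as it stands to the non-uniform opening costs of \cite{BHP}. We have also made no attempt to minimize the polylogarithmic factors. Whether the ratio $1+\eps$ can be reached in a sub-logarithmic number of rounds with $O(\log n)$-bit messages is not settled here. A sparsifier with $O_\eps(n)$ edges, computable that quickly, would settle it.

\end{document}
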